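# The Worst-Case Error of Distributed Rating Prediction by Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a peer-to-peer content sharing system, ratings can be predicted from short profiles that producers and consumers update whenever they interact. Isaacman, Ioannidis, Chaintreau and Martonosi proposed a projected gradient algorithm for this task and showed that its limiting dynamics never increase the prediction error. We show that, in the worst case, this algorithm gains nothing over ignoring who produced an item. This holds even when ratings follow its low-rank model exactly and profiles have far more coordinates than needed.

Suppose that initial profiles are independent and random, with a law that satisfies mild symmetry and non-degeneracy conditions (*e.g.*, the uniform law). For every $D$ and $\epsilon>0$, we construct one network with two content categories in which all but an $\epsilon$ fraction of the users and traffic form a complete bipartite core, with equal delivery rates and unanimous, deterministic ratings. For each profile dimension $2\le d\le D$, with probability at least $1-\epsilon$, every prediction in the core converges to a fair coin flip. With $r\ge2$ categories and $s\ge2$ ratings, the supremum of the limiting mean square error is exactly $1-1/\min(r,s)$, for every $d\ge2$. Our network depends on the initial law and on a bound on the learning rates. It is very large, and its rates outside the core are very uneven.

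## 1. INTRODUCTION

A recommender system usually collects all ratings in one place. Isaacman *et al.* [7] showed how to avoid this for streams of user-generated content. In their algorithm, each producer and each consumer keeps a $d$-dimensional profile, and the product of two profiles predicts a distribution over ratings. When an item is rated, the two users involved take a gradient step and project their profiles back onto probability simplices. No third party sees the rating.

The algorithm tracks a system of ordinary differential equations (ODEs) along which the error never increases [7, Theorems 1 and 2]. This leaves open how far the error falls. If content belongs to $r$ categories and $d\ge r$, profiles with zero error exist. One may hope that a random start, perhaps combined with a generous choice of $d$, leads to an error that is at least small.

We show that no such guarantee holds. Our contributions are the following.

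- For random initial profiles and diminishing learning rates (Assumptions 3 and 4), and for any cap $D$, we build a single network on which the algorithm fails in every dimension $2\le d\le D$, with probability arbitrarily close to one. The failure is permanent, and it occurs for the stochastic algorithm as well as for the ODE.
- Almost all of this network is easy to learn, being a complete bipartite graph with equal rates and noiseless ratings. A small fraction of additional users, who follow the protocol and obey the same low-rank model, drive the predictions on this graph to uniform guessing.
- We prove a matching upper bound. The worst-case limiting error is $1-1/\min(r,s)$, where $s$ is the number of ratings, and it does not decrease with $d$.
- We show that the cap $D$ is needed for the ODE with uniform initial profiles. On any fixed network, its limiting error tends to zero as $d\to\infty$.

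Section 2 reviews related work and Section 3 gives the model. We state our results in Section 4, describe the network in Section 5, and conclude in Section 6. All proofs are in the Appendix.

## 2. RELATED WORK

Under uniform sampling and incoherence, regularized positive semidefinite matrix completion has no spurious local minima [6], and gradient descent from a small initialization succeeds even when the rank is overestimated [11]. For smooth, strongly convex losses with unconstrained factors, overestimating the rank by a factor that depends on the condition number removes all spurious local minima [13]. These results motivate the hope that a larger $d$ would help the algorithm of [7].

Cheng and Ge [4] show that an adversary who reveals additional correct entries can create bad local minima. Zhang [14] shows that nonnegative factorizations can have spurious local minima at every search rank. These works establish that traps exist. They do not show that a random start is likely to reach one, which is the main difficulty here.

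The closest result on random starts is due to Yalcin *et al.* [12]. For rank-one completion of an $n\times n$ matrix with search rank one, they prove failure with probability $1-O(2^{-n/2})$. Their bad minima are perturbations of exact solutions, so the error on observed entries is small. Jin *et al.* [8] prove failure from random starts for Gaussian mixtures fitted with the correct number of components. In the model of [7], we obtain failure with high probability together with an arbitrarily overestimated rank and the largest possible error on the observed pairs.

We use several known ideas. Our crown is modeled on the frozen coloring of a complete bipartite graph minus a perfect matching [3]. Rigidity of nonnegative factorizations through their zero entries is studied in [9]. The passage from the ODE to the algorithm follows the usual attractor argument of stochastic approximation [1, 10], and Theorem 3 uses an argument of the kind familiar from lazy training [5].

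## 3. SYSTEM MODEL

We use the model of [7], written in matrix form.

### 3.1 Content Sharing and Ratings

There are finite sets $\mathcal N$ of producers and $\mathcal M$ of consumers, and a set of ratings $\mathcal O=\{1,\dots,s\}$ with $s\ge2$. Let $\Delta_n$ be the probability simplex in $\mathbb R^n$. We write $u_1,\dots,u_s$ for the vertices of $\Delta_s$ and $e_1,\dots,e_d$ for those of $\Delta_d$. All norms are Euclidean (Frobenius for matrices). A *network* specifies a delivery rate $\lambda_{i,j}\in[0,1]$ and a rating distribution $\tilde\pi_{i,j}\in\Delta_s$ for each pair, with not all rates zero.

ASSUMPTION 1. *Deliveries and ratings are i.i.d. across timeslots and independent of the initial profiles. In each timeslot, $i$ delivers an item to $j$ with probability $\lambda_{i,j}$. Given this delivery, the rating has law $\tilde\pi_{i,j}$.*

Correlations within a timeslot are arbitrary, and our results hold for every choice of them.

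ASSUMPTION 2. *The network has $r$ categories. That is, $\tilde\pi_{i,j}=\tilde q_j\tilde p_i$, where $\tilde p_i\in\Delta_r$ and $\tilde q_j$ is an $s\times r$ matrix with columns in $\Delta_s$.*

### 3.2 The Learning Algorithm

Producer $i$ keeps a profile $p_i\in\Delta_d$. Consumer $j$ keeps an $s\times d$ matrix $q_j$ with columns $q_{j,f}\in\Delta_s$. Their prediction is $q_jp_i$. We denote the collection of all profiles by $x$, and its domain, a product of simplices, by $\mathcal X$. The error and the mean square error are

$$E=\sum_{i,j}\lambda_{i,j}\|q_jp_i-\tilde\pi_{i,j}\|^2,\qquad \bar E=E\Big/\sum_{i,j}\lambda_{i,j}.$$

If $d\ge r$, their minimum is zero.

When $j$ gives rating $o$ to an item of $i$ in timeslot $n$, the two users perform the updates

$$p_i\leftarrow p_i+\gamma(n)\,q_j^T(u_o-q_jp_i),\qquad q_j\leftarrow q_j+\gamma(n)\,(u_o-q_jp_i)\,p_i^T.\tag{1}$$

At the end of the timeslot, $x$ is projected orthogonally onto $\mathcal X$. We write $\bar E(n)$ for the mean square error at that point.

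ASSUMPTION 3. *The learning rates are deterministic and nonnegative, with $\sum_n\gamma(n)=\infty$ and $\sum_n\gamma(n)^2\le\Gamma<\infty$.*

Up to a constant rescaling of time, the ODE of [7] is

$$\dot x=\text{the projection of }-\tfrac12\nabla E(x)\text{ onto the tangent cone of }\mathcal X\text{ at }x.\tag{2}$$

### 3.3 Initial Profiles

The experiments in [7] start from random profiles. We allow the following laws.

ASSUMPTION 4. *In dimension $d$, initial profiles are independent, with law $\mu_d$ for producers and $\nu_d$ for consumers. Under $\mu_d$, the coordinates are exchangeable and almost surely distinct. Under $\nu_d$, no column is almost surely equal to $u_1$.*

The uniform laws qualify, as do uniform laws on arbitrarily small balls around the centers of the simplices.

## 4. LIMITS OF DISTRIBUTED RATING PREDICTION

### 4.1 A Lower Bound

Our main result is that a small minority of users can prevent all others from learning. Let $\hat u=(u_1+\dots+u_r)/r$.

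THEOREM 1. *Fix $2\le r\le s$, $D\ge2$, $\epsilon\in(0,1)$, $\Gamma>0$, and initial laws satisfying Assumption 4 for $2\le d\le D$. There is a network with $r$ categories, and a set of its users called the core, with the following properties.*

1. *Every core producer delivers to every core consumer at the same rate. The core producers form $r$ groups of equal size, and core consumers always give rating $o$ to group $o$.*
2. *The core accounts for at least a $1-\epsilon$ fraction of the producers, of the consumers, and of the total delivery rate.*
3. *Under Assumptions 1 and 3, for each $2\le d\le D$, with probability at least $1-\epsilon$, the predictions of algorithm (1) converge to $\hat u$ on all core pairs. The same holds for ODE (2).*

One rating per producer would suffice to predict the whole core exactly. The algorithm instead sees infinitely many ratings on every core pair, and ends with error $\|\hat u-u_o\|^2=1-1/r$ on each. Since the network is the same for all $2\le d\le D$, tuning the dimension in this range does not help.

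### 4.2 A Matching Upper Bound

The error in Theorem 1 is the largest possible.

THEOREM 2. *Let $r,s,d\ge2$. Under Assumptions 1 to 3, on every network and from any initial profiles,*

$$\limsup_{n\to\infty}\bar E(n)\le1-\frac1{\min(r,s)}\quad\text{almost surely.}$$

*If Assumption 4 also holds, then the supremum of $\liminf_n\mathbb E[\bar E(n)]$ over networks with $r$ categories equals $1-1/\min(r,s)$.*

The same upper bound is met when each consumer ignores the producer and predicts her own average rating distribution. In the worst case, the algorithm therefore has no advantage over this rule.

### 4.3 The Role of the Dimension

The network of Theorem 1 depends on $D$. For the ODE, this is unavoidable.

THEOREM 3. *Fix a network, and let the initial profiles be independent and uniform. Along ODE (2), $\lim_{t\to\infty}\bar E(x(t))$ tends to zero in probability as $d\to\infty$.*

## 5. THE CONSTRUCTION

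Our aim is to move all core producers to the same vertex of $\Delta_d$, where core consumers cannot tell them apart. The obstacle is that all edges are present at all times. Edges that steer the system away from its random start may later undo their own work, and the core outweighs all of them.

We specify weights $w_{i,j}\ge0$ and set $\lambda_{i,j}=\theta w_{i,j}$ for a small $\theta$. Unlisted pairs have weight zero. A producer *of category $o$* generates only that category. Let $\bar u$ be the uniform distribution on $\mathcal O$, and let $v=(u_1-u_2)/(4sD)$. Consumers are of four kinds.

- *Direct* consumers give rating $o$ to category $o$.
- *Binary* consumers give rating 1 to category 1 and rating 2 to all others.
- *Fans* give rating 1 to everything.
- *Graded* consumers rate category 1 according to $\bar u+2Dv$ and all others according to $\bar u$.

A producer *of level $\ell$* generates category 1 with probability $\ell/(2D)$ and category 2 otherwise. Graded consumers rate it according to $\bar u+\ell v$. Assumption 2 thus holds by construction. Below, $k,l\in\{1,\dots,D\}$, and category indices are taken modulo $r$.

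**The selector.** For each $k$ there is a producer $S_k$ of level $2k$, a graded consumer $R_k$, and a *crowd* of $M$ producers of level $2k-1$. We join $R_k$ to each member of its crowd with weight $\alpha_k/M$, to $S_k$ with weight $a\alpha_k$, and to each $S_l$, $l<k$, with weight $2a\alpha_k$. A large crowd moves slowly and acts on $R_k$ as a quadratic penalty. For a limited time, this drives $S_1,\dots,S_d$ to distinct vertices.

**The crown.** For each $k$ there are producers $A_k$ and $B_k$, of categories 1 and 2, and a binary consumer $Q_k$. We join $Q_k$ to $A_k$ with weight $\omega_k$ and to each $B_l$, $l\ne k$, with weight $\omega_{\max(k,l)}$. The crown has a rigid configuration in which the pairs $(A_k,B_k)$, $k\le d$, occupy distinct vertices.

**The fans.** For each $k$ there is a group of $L$ fans. Each is joined to $S_k$ with weight 1, and to $A_k$ and $B_k$ with weight $W/L$. Fans copy the selector's vertices to the crown. A fan's columns only move toward $u_1$, so nothing that the selector does later can undo the copy.

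**The anchors.** For each $o\le r$ and each $k$ there is a producer $X_{o,k}$ of category $o$, called an *anchor*, and a binary consumer $Y_{o,k}$. Let $(P_l,P_l')$ be $(A_l,B_l)$ if $o=1$ and $(B_l,A_l)$ otherwise. Set $h_k=2/3$, set $h_1=1/3$ if $k\ne1$, and set all other $h_l$ to zero. We join $Y_{o,k}$ to $P_l$ with weight $\xi\beta^lh_l$, to $P'_l$ with weight $\xi\beta^l(1-h_l)$, and to $X_{o,k}$ with weight $\xi\beta^{D+1}$. Small forces deform the crown slightly, but they leave the anchors exactly at vertices.

**The core and its guides.** The core has $N$ producers of each category and $m$ direct consumers, and every core pair has weight $1/N$. Each core consumer is also joined to each anchor with weight $\eta/m$. For each $o\le r$, a further direct consumer $G_o$, the *guide*, is joined to $X_{o,1}$ and to every $X_{o+1,k}$ with weight $\eta$. It is joined to each core producer of category $o$ with weight $\eta\beta/N$.

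The guides pull all core producers toward one vertex. The core edges are far heavier, but their effect on producers nearly vanishes as long as the $r$ groups have similar distributions. For large $N$, this similarity lasts until every core producer has arrived.

The parameters are chosen in the order

$$\beta,\quad(\omega_k),\quad\xi,\quad\eta,\quad W,\quad L,\quad\big(a,(\alpha_k),M\big),\quad m,\quad N,\quad\theta.$$

## 6. CONCLUSIONS

The descent guarantee of [7] cannot be strengthened to a worst-case bound on the limiting error that beats ignoring the producer. This remains true with exact low rank, random initial profiles and any fixed profile dimension. A stronger guarantee must restrict the network or modify the algorithm.

Our example does not conflict with the good experimental performance reported in [7]. It is very large, we have not tried to optimize its size, and its rates outside the core are widely separated. Whether the same failure occurs on networks of size polynomial in $D$, or when all nonzero rates are equal, is left open.

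# APPENDIX

## A. PROOF OF THEOREM 1

Throughout, $2\le d\le D$. There are finitely many such $d$, so each parameter can be chosen to work for all of them. Unless stated otherwise, constants in $O(\cdot)$ depend only on $D$, $s$ and the initial laws. The constant $\beta\le1/2$ is small in terms of $D$ and $s$, as required in Sections A.4 and A.5.

### A.1 Preliminaries

Let $H=\frac12\sum_{i,j}w_{i,j}\|q_jp_i-\tilde\pi_{i,j}\|^2$, and let $\Phi_t$ be its projected gradient flow on $\mathcal X$. This is (2) with time rescaled by $\theta$. As $H$ is smooth and $\mathcal X$ is compact and convex, solutions exist, are unique, and satisfy $dH/dt=-\|\dot x\|^2$ almost everywhere [2].

A *block* $y$ is any collection of producer profiles and consumer columns, and $\nabla_y$ denotes the corresponding part of the gradient. Since $\mathcal X$ is a product, at almost every time and for every feasible $y^*$,

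$$\|\dot y\|\le\|\nabla_y\|,\qquad\langle\dot y,y-y^*\rangle\le-\langle\nabla_y,y-y^*\rangle.\tag{3}$$

We call the contribution of a set of edges to the gradient its *force*. An edge of weight $w$ exerts a force $O(w)$. The *loss* of a user is $H$ as a function of that user's profile, and it is convex. At any given time, an outside force can be regarded as a linear term in the loss.

A producer's loss $\ell$ has *margin $\kappa$ at $e_f$* if $\partial_g\ell(e_f)-\partial_f\ell(e_f)\ge\kappa$ for all $g\ne f$. An edge with weight $w$, consumer profile $q$ and rating distribution $\tilde\pi$ contributes to this difference the amount

$$w\,\langle q_f-\tilde\pi,\;q_g-q_f\rangle.\tag{4}$$

LEMMA 1. *(a) If $\langle\nabla_y,y-y^*\rangle\ge c\|y-y^*\|^2-\phi\|y-y^*\|$ on $[0,t]$, with $c>0$ and $\phi\ge0$, then*

$$\|y(t)-y^*\|\le e^{-ct}\|y(0)-y^*\|+(1-e^{-ct})\,\phi/c.$$

*This applies to a user whose loss is always $c$-strongly convex with gradient of norm at most $\phi$ at $y^*$.*

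*(b) A producer whose loss has margin $\kappa>0$ at $e_f$ at all times reaches $e_f$ within time $2/\kappa$. It stays there as long as the margin holds.*

PROOF. Part (a) follows from (3). For (b), convexity gives

$$\langle\nabla\ell(p),p-e_f\rangle\ge\langle\nabla\ell(e_f),p-e_f\rangle\ge\kappa(1-p_f)\ge\kappa\|p-e_f\|/\sqrt2.$$

By (3), the distance to $e_f$, which is at most $\sqrt2$, decreases at rate at least $\kappa/\sqrt2$ while it is positive. □

### A.2 The Selector

LEMMA 2. *For any $\tau,T,F>0$, one can choose $a$, $(\alpha_k)$ and $M$ so that, with probability at least $1-\epsilon/4$, there is a permutation $\sigma$ of $\{1,\dots,d\}$ with the following property. If the rest of the network exerts a force of norm at most $F$ on each $S_k$, then $S_k$ has profile $e_{\sigma(k)}$ for all $k\le d$ and $t\in[\tau,T]$.*

PROOF. Choose $\chi\in(0,1/3]$ so that, with probability at least $1-\epsilon/8$, the initial coordinates of each $S_k$ are pairwise at least $3\chi$ apart. Assume this event. For $k\le d$, let $\sigma(k)$ be the index of the largest initial coordinate of $S_k$ outside $\{\sigma(1),\dots,\sigma(k-1)\}$.

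Write the profile of $R_k$ as $\pi_k\mathbf 1^T+Z$, where $\pi_k=\bar u+(2k-1)v$. Its crowd exerts the force $\alpha_kZ\hat K$, where $\hat K$ is the average of $pp^T$ over the crowd. We first study an *ideal* selector, in which $\hat K$ is replaced by the constant $K=\mathbb E_{\mu_d}[pp^T]$. By Assumption 4, $K=c_1I+c_2\mathbf 1\mathbf 1^T$ with $c_1>0$ and $c_2\ge0$.

*One stage.* Let $k\le d$ and normalize $\alpha_k=1$. Suppose that each $S_l$, $l<k$, stays at $e_{\sigma(l)}$, that the profile $p$ of $S_k$ starts within $\chi/2$ of its initial value, and that outside forces on $S_k$ and $R_k$ are at most $a^3$. Put

$$b=\sum_{l<k}2(2k-2l-1)\,e_{\sigma(l)}.$$

The loss of $R_k$ is $c_1$-strongly convex, with gradient

$$ZK-av(p-b)^T+O(a\|Z\|+a^3).$$

Let $Z^*=av(p-b)^TK^{-1}$. This is feasible for small $a$, because $\pi_k$ is interior to $\Delta_s$ and the entries of $v$ sum to zero. The gradient at $Z^*$ is $O(a^2)$. Moreover $\dot p=O(a)$, so $\dot Z^*=O(a^2)$. By (3),

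$$\frac{d}{dt}\|Z-Z^*\|\le-c_1\|Z-Z^*\|+O(a^2).$$

Hence $Z=Z^*+O(a^2)$ from some time $O(\log(1/a))$ onward. For small $a$, the profile $p$ moves by at most $\chi/2$ before that time.

Now $K^{-1}-c_1^{-1}I$ is a multiple of $\mathbf 1\mathbf 1^T$. So, up to a term independent of $f$, coordinate $f$ of the negative gradient at $S_k$ is

$$V_f=a\langle v-Zp,Z_f\rangle+O(a^3)=\frac{a^2\|v\|^2}{c_1}\big(p_f-b_f+O(a)\big).$$

Let $f=\sigma(k)$, and call an index *used* if it equals $\sigma(l)$ for some $l<k$. At the time just identified, $p_f-p_g\ge\chi$ for every unused $g\ne f$. Every used $g$ has $b_g\ge2$. While these gaps persist, and for small $a$,

$$V_f-V_g\ge a^2\|v\|^2\chi/(2c_1)\qquad\text{for all }g\ne f.\tag{5}$$

The projected velocity on the simplex is $\dot p_g=V_g-z$ if $p_g>0$, and $\dot p_g=(V_g-z)_+$ otherwise, where $z$ makes the velocities sum to zero. This forces $z\le\max_gV_g=V_f$, so $\dot p_f\ge\dot p_g$ for all $g$. The gaps therefore persist. By (5) and Lemma 1(b), applied to the linear loss $-\langle V,\cdot\rangle$, the profile $p$ reaches $e_f$ in bounded time and stays there. We fix such a small $a$.

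*All stages.* We claim that for each $k\le D$ there are $\alpha_1,\dots,\alpha_k,F_k,T_k>0$ with the following property. Under outside forces of at most $F_k$ on each user of the first $k$ ideal stages, $S_l$ is at $e_{\sigma(l)}$ for all $l\le\min(k,d)$ and $t\ge T_k$.

The case $k=1$ is the one-stage analysis. For the inductive step, choose $\alpha_k$ so small that stage $k$ exerts forces of at most $F_{k-1}/2$ on earlier stages. Set $F_k=\min(F_{k-1}/2,\alpha_ka^3)$. The speed of $S_k$ is then $O(\alpha_k)$, so we can also ensure that it moves by at most $\chi/2$ before time $T_{k-1}$. If $k\le d$, the one-stage analysis applies from that time, slowed down by the factor $\alpha_k$. If $k>d$, there is nothing more to prove.

Multiplying all weights and forces by a common factor speeds up time by that factor. We may thus assume that $F_D\ge F$ and $T_D\le\tau$.

*Finite crowds.* During $[0,T]$, a member of crowd $k$ moves by $O(\alpha_kT/M)$. By the law of large numbers, $\sup_{t\le T}\|\hat K(t)-K\|\to0$ in probability as $M\to\infty$. For large $M$, with probability at least $1-\epsilon/8$, every discrepancy $\alpha_kZ(\hat K-K)$ has norm at most $F_D$ on $[0,T]$. Treating it as an outside force on $R_k$ proves the lemma. □

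### A.3 The Crown and the Fans

The flow is unaffected by a common relabeling of the $d$ coordinates. We write the next three sections for $\sigma$ equal to the identity.

Call a crown user *active* if its index is at most $d$, and let $y$ be the block of active users. Define $y^*$ by placing $A_k$ and $B_k$ at $e_k$, and by giving $Q_k$ the column $u_1$ in position $k$ and $u_2$ elsewhere. Let $H_d$ be the part of $H$ on edges between active users. Then $H_d(y^*)=0$.

*Rigidity.* On each such edge, the residual $qp-\tilde\pi$ is the sum of a linear part $\mathcal L$ and a quadratic part $\mathcal Q$ in $y-y^*$. Consider a feasible direction at $y^*$, with components $p'$ and $q'$, for which every $\mathcal L$ vanishes.

On the edge $(A_k,Q_k)$, the first coordinate of $\mathcal L$ is $(q'_k)_1+p'_k$. Both terms are nonpositive, so both vanish. Hence neither $A_k$ nor column $k$ of $Q_k$ moves. On the edge $(B_l,Q_k)$, the second coordinate of $\mathcal L$ is $(q'_l)_2-p'_k$, which is again a sum of two nonpositive terms. Hence column $l$ of $Q_k$ does not move, and $B_l$ gains no mass on coordinate $k$. As this holds for all $k\ne l$, the direction is zero.

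By compactness, $\sum w\|\mathcal L\|^2$ is at least a positive multiple of $\|y-y^*\|^2$. We also have $\langle\nabla H_d(y),y-y^*\rangle=\sum w\langle\mathcal L+\mathcal Q,\mathcal L+2\mathcal Q\rangle$. So there are $c(d)\in(0,\omega_d]$ and $\rho(d)\in(0,\beta^{D+1}]$, not depending on the weights $\omega_k$ with $k>d$, such that

$$\langle\nabla H_d(y),y-y^*\rangle\ge c(d)\|y-y^*\|^2\qquad\text{if }\|y-y^*\|\le2\rho(d).\tag{6}$$

Set $\phi(d)=c(d)\rho(d)/(100D)$. Choose $1=\omega_1=\omega_2\ge\omega_3\ge\cdots$ recursively, with $\omega_{d+1}$ so small that crown edges involving an index above $d$ exert a total force of at most $\phi(d)$ on $y$. Then choose $\xi$ so that the consumers $Y_{o,k}$ exert a total force of at most $\phi(d)$ on $y$, for every $d$.

For a parameter $\zeta>0$, let $\mathcal V$ be the set of states in which

$$\|y-y^*\|\le\rho(d)\quad\text{and}\quad\|q_{j,k}-u_1\|\le\zeta\ \text{ for all }k\le d\text{ and all fans }j\text{ of group }k.$$

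Define $\mathcal V'$ in the same way with both bounds halved. In this section and the next, *bounded time* means a time independent of the starting state, of $m$ and of $N$.

LEMMA 3. *One can choose $W$, $\zeta$, $T$, $L$ and the selector, independently of $m$ and $N$, so that the following hold.*

*(a) A solution starting in $\mathcal V$ stays in $\mathcal V$, and stays in $\mathcal V'$ after a bounded time.*

*(b) With probability at least $1-\epsilon/2$, the randomly initialized solution is in $\mathcal V$ at time $T$, up to a relabeling of coordinates.*

PROOF. We use two facts about fans. First, $\langle z-u_1,z'-u_1\rangle\ge0$ for all $z,z'\in\Delta_s$. Applying (3) to column $f$ of a fan $j$ therefore gives

$$\frac{d}{dt}\|q_{j,f}-u_1\|\le-\Big(\sum_iw_{i,j}\,p_{i,f}^2\Big)\|q_{j,f}-u_1\|.\tag{7}$$

Second, let $p$ be the profile of $A_k$ or $B_k$, $k\le d$, and let $\bar q$ be the average profile of the fans in group $k$. If $\|q_{j,k}-u_1\|\le\zeta$ for all of them, then Jensen's inequality shows that their force on $p$ satisfies

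$$\frac WL\sum_j\big\langle q_jp-u_1,\;q_j(p-e_k)\big\rangle\ge W\|\bar q(p-e_k)\|^2-O(W\zeta)\|p-e_k\|.\tag{8}$$

Let $c_0>0$ be the minimum of $\mathbb E_{\nu_d}[1-(q_f)_1]$ over $d$ and $f$. Once $W$ has been chosen below, we take $\zeta\le\min(c_0/4,1/W)$ so small that the last terms of (8), summed over the active producers, are at most $\phi(d)\|y-y^*\|$ in absolute value.

(a) By (7), the bounds on the fans persist whatever the selector does. By (6) and (8), whenever $\|y-y^*\|\le2\rho(d)$,

$$\langle\nabla_y,y-y^*\rangle\ge c(d)\|y-y^*\|^2-3\phi(d)\|y-y^*\|.$$

By Lemma 1(a), $\|y-y^*\|$ stays at most $\rho(d)$, and stays below $\rho(d)/2$ after a bounded time. Coordinate $k$ of $A_k$ is thus always at least $1/2$. By (7), $\|q_{j,k}-u_1\|$ then decays exponentially at rate at least $W/(4L)$.

(b) Suppose for now that $\tau\le1$ and that, for all $k\le d$:

1. $S_k$ is at $e_k$ during $[\tau,T]$;
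2. the average profile of group $k$ satisfies $1-(\bar q_g)_1\ge c_0/2$ for all $g\ne k$ during $[0,T]$.

By (7), the fans meet their bounds in $\mathcal V$ from time $1+\log(2/\zeta)$ onward. The first coordinate of $\bar q(p-e_k)$ is then at most $-c_0(1-p_k)/4$. Hence the first term on the right of (8) is at least $Wc_0^2\|p-e_k\|^2/32$. All other forces on $p$ are $O(1)$, and $W\zeta\le1$. By Lemma 1(a), after a further bounded time, $A_k$ and $B_k$ are within $O(1/W)$ of $e_k$, and they remain so until time $T$.

For large $W$, the loss of each active $Q_k$ is then $(\omega_d/2)$-strongly convex. Its gradient at the profile prescribed by $y^*$ has norm at most $\phi(d)+O(1/W)$. Fix $W$ large. By Lemma 1(a), after another bounded time, each active user is within $\rho(d)/(10D)$ of its prescribed profile. None of these waiting times depends on $\tau$, $L$ or the selector. Taking $T$ to exceed their sum puts the solution in $\mathcal V$ at time $T$.

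It remains to secure conditions 1 and 2. Under condition 1, a column $g\ne k$ of a fan in group $k$ moves by $O(\tau+WT/L)$ during $[0,T]$. Choose $\tau$ small and $L$ large so that this is at most $c_0/4$. Increase $L$ so that, with probability at least $1-\epsilon/4$, initially $1-(\bar q_g)_1\ge3c_0/4$ for all groups and all $g$. On this event, condition 1 implies condition 2. Finally, the fans exert a force $O(L)$ on each $S_k$. Lemma 2 supplies condition 1, up to relabeling, with probability at least $1-\epsilon/4$. □

### A.4 The Anchors

The guides and core consumers exert a force $O(\eta)$ on each anchor, whatever $m$ and $N$ are. Choose $\eta\le1$ so that this force is at most $\xi\beta^{D+1}/20$.

LEMMA 4. *There is a bounded time $t_0$ such that, from any state in $\mathcal V$ and for all $t\ge t_0$, the anchor $X_{o,k}$ is at $e_k$ if $k\le d$, and at $e_1$ otherwise.*

PROOF. Let $z\in\{u_1,u_2\}$ be the rating distribution that $Y_{o,k}$ gives to its anchor and to each $P_l$. Let $z'$ be the other one, which it gives to each $P_l'$. Let $q^*$ have columns $h_lz+(1-h_l)z'$, $l\le d$.

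In $\mathcal V$, the active producers are within $\beta^{D+1}$ of their vertices. All other edges at $Y_{o,k}$ have weight at most $\xi\beta^{d+1}$. For small $\beta$, the loss of $Y_{o,k}$ is therefore $(\xi\beta^d/2)$-strongly convex, with gradient $O(\xi\beta^{d+1})$ at $q^*$. By Lemmas 1(a) and 3(a), its profile stays within $O(\beta)$ of $q^*$ after a bounded time.

Let $e_f$ be the vertex named in the lemma. For $g\le d$ with $g\ne f$,

$$\langle q_f^*-z,\;q_g^*-q_f^*\rangle=2(1-h_f)(h_f-h_g)\ge2/9.$$

By (4) and the choice of $\eta$, for small $\beta$ the anchor's loss has margin $\xi\beta^{D+1}/10$ at $e_f$. Lemma 1(b) completes the proof. □

### A.5 The Core

The core edges have total weight $rm$. The total weight of the other edges and the number of users outside the core depend on neither $m$ nor $N$. Fix $m$ so that property 2 of the theorem holds for all large $N$. Property 1 holds by construction. In the rest of this section, $o(1)$ refers to $N\to\infty$.

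Number the core producers of category $o$ as $(o,1),\dots,(o,N)$, and define their *asymmetry* by

$$\Psi=\min\Big(\frac1N\sum_{o=1}^r\sum_{i=1}^N\|p_{(o,i)}-p_{(o+1,i)}\|^2\Big)^{1/2},$$

where the minimum is over the numberings within each group. This is a continuous function of the state. Let $\hat q=\hat u\mathbf 1^T$.

LEMMA 5. *There is $\delta>0$ such that the following holds for all large $N$. Let $\mathcal U=\mathcal V\cap\{\Psi\le\delta\}$ and $\mathcal K=\mathcal V'\cap\{\Psi=0\}$. Then there is $T^*$ with $\Phi_t(\mathcal U)\subseteq\mathcal K$ for all $t\ge T^*$. Moreover, the profiles of the core consumers converge to $\hat q$, uniformly over starting states in $\mathcal U$.*

PROOF. Start in $\mathcal V$. From time $t_0$ onward, the anchors are fixed by Lemma 4. The core and the guides then follow the projected gradient flow of their own part $H_c$ of $H$.

*Small asymmetry gives a margin.* The edges from $G_o$ to anchors give an $\eta$-strongly convex loss. Its gradient vanishes at the profile with first column $hu_o+(1-h)u_{o+1}$ and all other columns $u_{o+1}$, where

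$$h=1/(D-d+2)\in[1/D,1/2].$$

The core producers exert a force $O(\eta\beta)$ on $G_o$. After a time independent of $N$, the guide therefore stays within $O(\beta)$ of this profile. Since $2h(1-h)\ge1/D$, formula (4) shows that for small $\beta$ the guide contributes at least $2\kappa/N$ to the margin at $e_1$ of each core producer of category $o$. Here $\kappa=\eta\beta/(4D)$.

Every vertex holds equally many anchors of each category, and at least one. So the anchor edges of a core consumer give an $(\eta/m)$-strongly convex loss with zero gradient at $\hat q$. Its core edges have gradient $\sum_o(\hat u-u_o)\bar p_o^T$ at $\hat q$, where $\bar p_o$ is the mean profile of group $o$. This is $O(\Psi)$, because $\sum_o(\hat u-u_o)=0$. By (4), the core consumers change a producer's margin by $O\big((m/N)\max_j\|q_j-\hat q\|\big)$.

Lemma 1(a) thus gives $\psi,t_1>0$, independent of $N$, such that

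$$\Psi\le\psi\text{ on }[t_0,t]\ \text{ and }\ t\ge t_0+t_1\ \Longrightarrow\ \text{all core producers have margin }\kappa/N\text{ at }e_1\text{ at time }t.\tag{9}$$

*Asymmetry grows slowly.* Consider a direction $(p',q')$ in the profiles of the core and guides. Along it, the second derivative of $\frac12\|q_jp_i-\tilde\pi_{i,j}\|^2$ is at least $-3\|q_j'\|\|p_i'\|$. There are $rN$ producers and $m+r$ consumers, joined by weights of at most $1/N$. Adding the anchor edges, the second derivative of $H_c$ is at least

$$\frac\eta m\|q'\|^2-3\sqrt{\frac{r(m+r)}N}\,\|q'\|\|p'\|\ge-\frac\Lambda N\|p'\|^2,\qquad\Lambda=\frac{9rm(m+r)}{4\eta}.$$

By (3), the distance between two solutions of the flow of $H_c$ grows by a factor of at most $e^{\Lambda t/N}$ in time $t$.

Fix a numbering that attains $\Psi(t_0)$. Let $J$ be the map that moves the profile of $(o,i)$ to $(o+1,i)$, moves that of $G_o$ to $G_{o+1}$, and cyclically shifts ratings $1,\dots,r$ in the profiles of all guides and core consumers. Since the position of $X_{o,k}$ does not depend on $o$, the map $J$ is an isometry preserving $H_c$ and its domain. It therefore maps solutions to solutions. Comparing our solution with its image under $J$ gives

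$$\Psi(t)\le e^{\Lambda(t-t_0)/N}\Big(\Psi(t_0)+O\big(\sqrt{(m+r)/N}\big)\Big).\tag{10}$$

*Conclusion.* Let $\delta=\frac14\psi e^{-3\Lambda/\kappa}$ and start in $\mathcal U$. Core producers have speed $O(m/N)$, so $\Psi(t_0)\le\delta+o(1)$. Let $t^*$ be the first time after $t_0$ at which $\Psi=\psi$, or infinity if there is none. For large $N$, (10) gives

$$t^*>t_0+3N/\kappa>t_0+t_1+2N/\kappa.$$

By (9) and Lemma 1(b), all core producers are at $e_1$ from time $t_0+t_1+2N/\kappa$ until $t^*$. On this interval $\Psi=0$, so $t^*=\infty$. From then on, each core consumer has zero gradient at $\hat q$, and converges to $\hat q$ at rate at least $\eta/m$. Lemma 3(a) supplies the remaining conditions in $\mathcal K$. □

For the random initial profiles, $\Psi(0)\to0$ in probability as $N\to\infty$. Indeed, partition $\Delta_d$ into finitely many cells of arbitrarily small diameter. By the law of large numbers, all but a vanishing fraction of the core producers can be matched across the $r$ groups within cells. As $\Psi(T)\le\Psi(0)+o(1)$, we may fix $N$ so large that $\Psi(T)\le\delta$ with probability at least $1-\epsilon/4$.

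From now on, let $\mathcal U$ and $\mathcal K$ denote the unions of these sets over all relabelings of coordinates. By Lemma 3(b),

$$\mathbf P\big(\Phi_T(x(0))\in\mathcal U\big)\ge1-3\epsilon/4.\tag{11}$$

Since $\hat qp=\hat u$ for every $p\in\Delta_d$, Lemma 5 and (11) prove the theorem for the ODE.

### A.6 From the ODE to the Algorithm

The next lemma holds for arbitrary weights $w$, with $\lambda=\theta w$ and $\theta\le1$. Let $x_n$ be the state of the algorithm after $n$ timeslots, and let $t(n)=\theta\sum_{l\le n}\gamma(l)$.

Given $T',\delta'>0$, choose $0=n_0<n_1<\cdots$ with

$$T'\le t(n_{k+1})-t(n_k)\le T'+\sqrt\Gamma.$$

Call $k$ *bad* if $\|x_n-\Phi_{t(n)-t(n_k)}(x_{n_k})\|>\delta'$ for some $n\in[n_k,n_{k+2}]$.

LEMMA 6. *Under Assumptions 1 and 3, the expected number of bad $k$ is at most $C'\theta$, where $C'$ depends only on $w,s,d,\Gamma,T'$ and $\delta'$.*

PROOF. Constants here may depend on $w$, $s$, $d$ and $\Gamma$. A timeslot with learning rate $\gamma$ takes $x$ to $x^+$, the projection of $x+\gamma\Xi$, where $\gamma\Xi$ is the sum of the updates (1). These are boundedly many polynomial updates, and $\gamma\le\sqrt\Gamma$. So $\Xi$ is bounded, and evaluating all updates at $x$ changes $\Xi$ by $O(\gamma)$, as in [7, Lemma 1]. Also, $\Xi=0$ unless some delivery occurs, which has probability $O(\theta)$. Conditionally on the past,

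$$\mathbb E[\Xi]=-\theta\nabla H(x)+O(\theta\gamma),\qquad\mathbb E\|\Xi\|^2=O(\theta).$$

Let $y\in\mathcal X$ be determined by the past, and let $y^+=\Phi_{\theta\gamma}(y)$. Nonexpansiveness of the projection, and (3), give respectively

$$\mathbb E\|x^+-y^+\|^2\le\|x-y^+\|^2-2\theta\gamma\langle\nabla H(x),x-y\rangle+O(\theta\gamma^2),$$

$$\|x-y^+\|^2\le\|x-y\|^2+2\theta\gamma\langle\nabla H(y),x-y\rangle+O(\theta\gamma^2).$$

As $\nabla H$ is Lipschitz on $\mathcal X$, there is a constant $C$ with

$$\mathbb E\|x^+-y^+\|^2\le e^{C\theta\gamma}\|x-y\|^2+C\theta\gamma^2.$$

Hence, for $n_k\le n\le n_{k+2}$,

$$e^{-C(t(n)-t(n_k))}\big\|x_n-\Phi_{t(n)-t(n_k)}(x_{n_k})\big\|^2+C\theta\sum_{n<l\le n_{k+2}}\gamma(l)^2$$

is a nonnegative supermartingale. By the maximal inequality, $k$ is bad with probability at most

$$(\delta')^{-2}\,e^{2C(T'+\sqrt\Gamma)}\,C\theta\sum_{n_k<l\le n_{k+2}}\gamma(l)^2.$$

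Each $l$ appears for at most two values of $k$, so summing over $k$ proves the lemma. □

Take $T'=T+T^*$, and take $\delta'$ so small that every state within $\delta'$ of $\mathcal K$ lies in $\mathcal U$. Choose $\theta\le1$ so that all rates are at most one and $C'\theta\le\epsilon/4$. With probability at least $1-\epsilon$, the event in (11) occurs and no $k$ is bad.

On this event, induction on $k$ and Lemma 5 show that $\Phi_{t(n)-t(n_k)}(x_{n_k})\in\mathcal K$ for all $n\in[n_{k+1},n_{k+2}]$, and hence that $x_n\in\mathcal U$. Thus $x_n\in\mathcal U$ for all $n\ge n_1$.

Finally, keep $\theta$ fixed and apply Lemma 6 along a sequence with $T'\to\infty$ and $\delta'\to0$. For each term, almost surely only finitely many $k$ are bad. The uniform convergence in Lemma 5 then implies that, almost surely on the above event, every core consumer's profile converges to $\hat q$. All core predictions therefore converge to $\hat u$. □

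## B. PROOF OF THEOREM 2

Let $r'=\min(r,s)$, and take $w=\lambda$ and $\theta=1$. Constants may depend on the network and on $d$.

Fix a consumer $j$ with positive total rate. Each $\tilde\pi_{i,j}$ is a convex combination of the same $r'$ points $z_1,\dots,z_{r'}\in\Delta_s$, namely the columns of $\tilde q_j$ or the vertices of $\Delta_s$. Draw $i$ with probability proportional to $\lambda_{i,j}$, and then draw one of these points according to the convex weights of $\tilde\pi_{i,j}$. Let $b_k$ be the probability of drawing $z_k$. By Jensen's inequality, the variance of $\tilde\pi_{i,j}$ is at most

$$\frac12\sum_{k,l}b_kb_l\|z_k-z_l\|^2\le1-\sum_kb_k^2\le1-\frac1{r'}.$$

Let $q_j^\circ$ have all columns equal to the mean of $\tilde\pi_{i,j}$. Then $\bar E(p,q^\circ)\le1-1/r'$ for all producer profiles $p$.

Along any solution of the ODE, $\int_0^T\|\dot x\|^2dt\le\max_{\mathcal X}H$. So there is a time $t\le T$ at which (3) holds and $\|\dot x\|=O(T^{-1/2})$. At that time, by convexity in $q$,

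$$H(p,q)-H(p,q^\circ)\le\langle\nabla_q,q-q^\circ\rangle\le-\langle\dot q,q-q^\circ\rangle=O(T^{-1/2}).$$

Since $H$ is nonincreasing, $\bar E(\Phi_t(x))\le1-1/r'+O(T^{-1/2})$ for all $x\in\mathcal X$ and $t\ge T$. Applying Lemma 6 along a sequence with $T'\to\infty$ and $\delta'\to0$ gives the almost sure upper bound. As $\bar E$ is bounded, the same bound holds for $\limsup_n\mathbb E[\bar E(n)]$.

For the lower bound, apply Theorem 1 with $D=d$ and $r'$ categories, leaving any other categories unused. With probability at least $1-\epsilon$, we have $\liminf_n\bar E(n)\ge(1-\epsilon)(1-1/r')$. Fatou's lemma gives $\liminf_n\mathbb E[\bar E(n)]\ge(1-\epsilon)^2(1-1/r')$, and $\epsilon$ is arbitrary. □

## C. PROOF OF THEOREM 3

Take $w=\lambda$ and fix $\delta>0$. Call a coordinate $f$ *good* for producer $i$ if $\|q_{j,f}(0)-\tilde\pi_{i,j}\|\le\delta$ for every consumer $j$. For each $i$, these events are independent across $f$ and have a positive probability that does not depend on $d$. The number of good coordinates therefore tends to infinity in probability.

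Let $p_i^*$ be uniform on the good coordinates of $i$, when there are any. Then $\|p_i^*\|\to0$ in probability. Also $\mathbb E\|p_i(0)\|^2=2/(d+1)$, so $\|p(0)-p^*\|\to0$ in probability.

By (3), each consumer column moves at speed at most $\sqrt2|\mathcal N|$. Until time $\tau=\delta/(\sqrt2|\mathcal N|)$, which does not depend on $d$, we thus have $\bar E(p^*,q(t))\le4\delta^2$. By (3) and convexity in $p$,

$$\frac{d}{dt}\,\frac12\|p-p^*\|^2\le H(p^*,q)-H(p,q).$$

Integrating over $[0,\tau]$ and using that $H$ is nonincreasing, we obtain

$$\lim_{t\to\infty}\bar E(x(t))\le\bar E(x(\tau))\le4\delta^2+\frac{\|p(0)-p^*\|^2}{\tau\sum_{i,j}\lambda_{i,j}}.$$

The last term tends to zero in probability as $d\to\infty$, and $\delta$ is arbitrary. □
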